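\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thetan}{\hat{\theta}_n}

\title{A short proof that Gaussian noise makes NCE\\ exponentially inefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise contrastive estimation (NCE) fits an unnormalized density by training a
classifier to tell data from noise. Lee, Pabbaraju, Sevekari and Risteski showed
that Gaussian noise with the correct mean and covariance can make its asymptotic
mean-squared error exponentially large in the dimension, even when the data come
from a log-concave product distribution.

We give a one-page proof of their theorem, with the same example and the same
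rate. The estimator makes two empirical averages equal, and the fourth roots of
these averages are Lipschitz functions of the parameter. The triangle inequality
then bounds the error from below on every sample. The proof needs neither the
consistency nor the asymptotic normality of the estimator, and it does not use
the Hessian.
\end{abstract}

\section{Introduction}

Noise contrastive estimation \citep{gutmann2012} learns a density without
computing its partition function. The log-normalizer becomes one more parameter,
and all parameters are fitted by logistic regression between data samples and
samples from a known noise distribution $Q$. A convenient choice of $Q$ is the
Gaussian with the first two moments of the data. The main theorem of
\citet{lee2023} says that, with this choice and $n$ samples in dimension $d$,
the mean-squared error can be $\exp(\Omega(d))/n$.

Their proof goes through the Gaussian limit of the estimator, for which it draws
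on \citet{gutmann2012}. The limiting covariance involves the inverse Hessian of
the loss and the covariance of the gradient. They show that the Hessian is
invertible and exponentially small. They then bound the variance of the gradient
from below, using the Berry--Esseen theorem across the $d$ coordinates and tail
bounds for the sufficient statistics.

The problem is better understood when the normalizer is the \emph{only} unknown.
NCE is then the acceptance ratio, or bridge sampling, estimator of
\citet{bennett1976} and \citet{meng1996}, whose variance is determined by the
overlap of the two densities. \citet{chehab2023} obtain an exponential lower
bound from that variance formula by comparing harmonic and geometric means.
\citet{micaletto2026} proves finite-sample bounds without linearizing the
estimating equation, using its monotonicity in the one unknown. These results
do not cover the joint estimation of the energy and the normalizer.

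In this paper we show that the equation for the normalizer suffices for the
joint problem as well. We take the example and the tensorization of the
Bhattacharyya coefficient from \citet{lee2023}. The equation and the variance
computation go back to \citet{bennett1976} and \citet{meng1996}, and we compare
means as \citet{chehab2023} do. The new ingredient is a deterministic inequality
(Lemma~\ref{l:gap}) that replaces the asymptotic theory of the estimator. The
only limit theorems we need are the law of large numbers and the central limit
theorem for i.i.d.\ real variables, combined by Slutsky's lemma.

\section{Overview of Results}

Let $P_*$ and $Q$ be the data and noise distributions on $\R^d$, with densities
$p_*$ and $q$. The model is $p_\theta(z)=\exp(\theta^\top T(z))$, which is not
required to integrate to one. We write $\|\cdot\|$ for the Euclidean norm of a
vector and the spectral norm of a matrix.

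\begin{definition}[NCE loss]
Let $u_\theta(z)=\log\bigl(p_\theta(z)/q(z)\bigr)=\theta^\top T(z)-\log q(z)$.
For independent samples $x_1,\dots,x_n\sim P_*$ and $y_1,\dots,y_n\sim Q$, the
empirical NCE loss is
\begin{equation}\label{eq:loss}
L^n(\theta)=\frac1{2n}\sum_{i=1}^n\log\bigl(1+e^{-u_\theta(x_i)}\bigr)
           +\frac1{2n}\sum_{i=1}^n\log\bigl(1+e^{u_\theta(y_i)}\bigr).
\end{equation}
The population loss is $L(\theta)=\E L^n(\theta)$.
\end{definition}

\begin{definition}[The example of \citealp{lee2023}]\label{d:example}
Let $\hat q$ be the standard normal density on $\R$. Let
$\hat p(t)=C^{-1}\exp(-t^4/\sigma^4)$, with $C$ and $\sigma$ chosen to give mass
one and variance one. Put $p_*(z)=\prod_j\hat p(z_j)$, $q(z)=\prod_j\hat q(z_j)$
and
\[
T(z)=(z_1^4,\dots,z_d^4,1),\qquad
\theta_*=-(\sigma^{-4},\dots,\sigma^{-4},\,d\log C)\in\R^{d+1}.
\]
\end{definition}

Thus $p_*=p_{\theta_*}$ is a log-concave product density with the same mean and
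covariance as $Q=\mathcal N(0,I_d)$. We work with this example throughout. Since
$\hat p\ne\hat q$, their Bhattacharyya coefficient is a constant smaller than
one:
\[
\rho:=\int\sqrt{\hat p\hat q}
=1-\frac12\int\bigl(\sqrt{\hat p}-\sqrt{\hat q}\bigr)^2\in(0,1).
\]

We prove both theorems of \citet{lee2023}. The second is their main result. The
first is a step in their proof of the second, whereas here the two proofs are
independent.

\begin{theorem}[Flat Hessian]\label{t:hessian}
$\|\nabla^2L(\theta_*)\|=O(d\rho^d)\le\exp(-\Omega(d))$.
\end{theorem}

\begin{theorem}[Exponential statistical error]\label{t:main}
There is an absolute constant $c>0$ with the following property. Fix $d\ge1$,
and let $\thetan$ be an estimator that minimizes $L^n$ with probability tending
to one. Then
\begin{equation}\label{eq:mse}
\liminf_{n\to\infty}\;n\,\E\|\thetan-\theta_*\|^2\;\ge\;
\Lambda_d:=\frac{c\,\rho^{-d/2}}{d}=\exp(\Omega(d)).
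\end{equation}
Moreover, for $G\sim\mathcal N(0,1)$ and every $t>0$,
\begin{equation}\label{eq:tail}
\liminf_{n\to\infty}\;\Pr\bigl[n\|\thetan-\theta_*\|^2>t\bigr]
\;\ge\;\Pr\bigl[\Lambda_dG^2>t\bigr].
\end{equation}
\end{theorem}

As in the original theorem, the error is that of the whole parameter vector,
including the normalizer. The order $\rho^{-d/2}/d$ is the one the original
proof yields. The words ``with probability tending to one'' allow for samples on
which $L^n$ has no minimizer. Appendix~\ref{s:existence} confirms that these
have vanishing probability, and $\thetan$ may be defined on them in any way.

Inequality \eqref{eq:tail} shows that the large error is typical, and is not
caused by rare samples. It also covers the reading of ``asymptotic mean-squared
error'' as the second moment of a limit law. Indeed, if
$\sqrt n(\thetan-\theta_*)$ converges in distribution to $W$, then integrating
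\eqref{eq:tail} over $t$ gives $\E\|W\|^2\ge\Lambda_d$.

We remark that the original argument can also be shortened while keeping its
framework. With $J=2\nabla^2L(\theta_*)$, the limiting covariance in Theorem~3
of \citet{gutmann2012} simplifies to $J^{-1}-2e_{d+1}e_{d+1}^\top$, a form
familiar from case-control studies \citep{prentice1979}. By
Theorem~\ref{t:hessian} its trace is exponentially large. That route still rests
on the Gaussian limit of $\thetan$. It therefore needs consistency, the
invertibility of $J$, convergence of the empirical Hessian and control of a
Taylor remainder. None of these enters Section~\ref{s:main}.

\section{Flat Hessian: Proof of Theorem \ref{t:hessian}}

The functions $u\mapsto\log(1+e^{\pm u})$ have bounded first and second
derivatives, and $\|T\|^2$ is integrable under $P_*$ and $Q$. We may therefore
differentiate $L$ twice under the expectation. At $u=u_{\theta_*}(z)$ both
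second derivatives equal $p_*q/(p_*+q)^2$, which gives the known formula
\citep{gutmann2012,liu2022}
\[
\nabla^2L(\theta_*)=\frac12\int\frac{p_*q}{p_*+q}\,TT^\top .
\]
This matrix is positive semidefinite, so its norm is at most its trace. Using
$p_*+q\ge2\sqrt{p_*q}$ and integrating one coordinate at a time, we get
\[
\|\nabla^2L(\theta_*)\|
\le\frac14\int\sqrt{p_*q}\,\Bigl(1+\sum_{j=1}^dz_j^8\Bigr)dz
=\frac{\rho^d}{4}+\frac{d\rho^{d-1}}{4}\int t^8\sqrt{\hat p\hat q}\,dt
=O(d\rho^d).\tag*{$\square$}
\]

\section{Proof of Theorem \ref{t:main}}\label{s:main}

Consider the average probability that the classifier gives to the wrong label,
on the data and on the noise:
\[
A(\theta)=\frac1n\sum_{i=1}^n\frac1{1+e^{u_\theta(x_i)}},\qquad
B(\theta)=\frac1n\sum_{i=1}^n\frac1{1+e^{-u_\theta(y_i)}}.
\]
The last coordinate of $T$ is $1$, so \eqref{eq:loss} gives
$\partial L^n/\partial\theta_{d+1}=(B-A)/2$. Hence $A=B$ at every minimizer of
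$L^n$. At the true parameter, sampling noise leaves a gap between
$A_*:=A(\theta_*)$ and $B_*:=B(\theta_*)$. In Section~\ref{s:gap} we bound how
far $\theta$ must move to close this gap, and in Section~\ref{s:moments} we
compute the moments needed to evaluate the bound.

\subsection{Bounding the error in terms of the gap}\label{s:gap}

\begin{lemma}\label{l:gap}
Let $M=\frac1n\sum_{i=1}^n\bigl(\|T(x_i)\|^4+\|T(y_i)\|^4\bigr)$. For every
sample and every $\theta$ with $A(\theta)=B(\theta)$,
\[
\|\theta-\theta_*\|\;\ge\;\frac{|A_*-B_*|}{2M^{1/4}(A_*+B_*)^{3/4}}.
\]
\end{lemma}

\begin{proof}
The function $f(u)=(1+e^u)^{-1/4}$ satisfies
$|f'(u)|=\frac14e^u(1+e^u)^{-5/4}\le\frac14$. Therefore
\[
\bigl|f(\pm u_\theta(z))-f(\pm u_{\theta_*}(z))\bigr|
\le\tfrac14\|T(z)\|\,\|\theta-\theta_*\|.
\]
In the norm $w\mapsto(\frac1n\sum_iw_i^4)^{1/4}$ on $\R^n$, the vectors
$\bigl(f(u_\theta(x_i))\bigr)_i$ and $\bigl(f(-u_\theta(y_i))\bigr)_i$ have
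lengths $A(\theta)^{1/4}$ and $B(\theta)^{1/4}$. The triangle inequality for
this norm gives
\[
\bigl|A(\theta)^{1/4}-A_*^{1/4}\bigr|\le\tfrac14M^{1/4}\|\theta-\theta_*\|,
\qquad
\bigl|B(\theta)^{1/4}-B_*^{1/4}\bigr|\le\tfrac14M^{1/4}\|\theta-\theta_*\|.
\]
Since $A(\theta)=B(\theta)$, it follows that
$|A_*^{1/4}-B_*^{1/4}|\le\frac12M^{1/4}\|\theta-\theta_*\|$. To finish, note
that $|A_*-B_*|\le4(A_*+B_*)^{3/4}\,|A_*^{1/4}-B_*^{1/4}|$, by the mean value
theorem for $s\mapsto s^4$.
\end{proof}

\subsection{Computing the moments of $A_*$, $B_*$ and $M$}\label{s:moments}

The quantities $A_*$ and $B_*$ are averages of i.i.d.\ copies of the independent
variables
\[
U=\frac{q(x_1)}{p_*(x_1)+q(x_1)},\qquad V=\frac{p_*(y_1)}{p_*(y_1)+q(y_1)}.
\]
These have the same mean $a>0$, which is exponentially small:
\begin{equation}\label{eq:a}
a:=\E U=\E V=\int\frac{p_*q}{p_*+q}\le\frac12\int\sqrt{p_*q}=\frac{\rho^d}{2}.
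\end{equation}
Their second moments add up to $a$, so by independence
\begin{equation}\label{eq:var}
\operatorname{Var}(U-V)=\int\frac{p_*q^2+qp_*^2}{(p_*+q)^2}-2a^2=a(1-2a).
\end{equation}
Finally, Cauchy--Schwarz gives $\|T(z)\|^4\le(d+1)\bigl(1+\sum_jz_j^{16}\bigr)$.
Since $\hat p$ and $\hat q$ have finite sixteenth moments, there is an absolute
constant $\kappa>0$ with
\begin{equation}\label{eq:mu}
\mu:=\E M\le\kappa^2d^2 .
\end{equation}

\subsection{Putting things together}

By Lemma~\ref{l:gap}, with probability tending to one,
\[
n\|\thetan-\theta_*\|^2\;\ge\;
R_n:=\frac{n(A_*-B_*)^2}{4M^{1/2}(A_*+B_*)^{3/2}}.
\]
The right side does not involve the estimator. By the central limit theorem and
\eqref{eq:var}, its numerator converges in distribution to $a(1-2a)G^2$. By the
law of large numbers, $M\to\mu$ and $A_*+B_*\to2a$ in probability. Slutsky's
lemma now shows that $R_n$ converges in distribution to $\lambda G^2$, where by
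\eqref{eq:a} and \eqref{eq:mu}
\[
\lambda=\frac{a(1-2a)}{4\mu^{1/2}(2a)^{3/2}}
=\frac{1-2a}{8\sqrt{2a\mu}}
\;\ge\;\frac{1-\rho}{8\kappa}\cdot\frac{\rho^{-d/2}}{d}.
\]
This proves \eqref{eq:tail} with $c=(1-\rho)/(8\kappa)$. Integrating
\eqref{eq:tail} over $t>0$ and applying Fatou's lemma gives
\eqref{eq:mse}.\hfill$\square$

\section{Conclusion}

The exponential error of NCE with Gaussian noise can be read off from a single
optimality equation. At the true parameter, the two sides of that equation have
mean $a$ and differ by about $\sqrt{a/n}$. Their fourth roots thus differ by
about $a^{-1/4}/\sqrt n$, and the estimator has to move that far, up to a
factor polynomial in $d$, to make them agree.

Because the proof uses no other equation, Theorem~\ref{t:main} holds for every
estimator whose last coordinate minimizes $L^n$ given the first $d$. Those $d$
coordinates may be penalized, constrained or obtained by another method. In this
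example, no such change can remove the exponential error of the full parameter
vector while the normalizer is still fitted by the same loss against the same
noise.

\appendix
\section{Existence of the minimizer}\label{s:existence}

The original statement presupposes that $L^n$ has a minimizer. We verify this
only to show that Theorem~\ref{t:main} is not vacuous; the proof of the lower
bound does not use it.

\begin{lemma}
For fixed $d$, the loss $L^n$ has a unique minimizer with probability tending to
one.
\end{lemma}

\begin{proof}
Each of the $2^d$ strict sign patterns of $(z_1^4-1,\dots,z_d^4-1)$ has positive
probability under both $P_*$ and $Q$. So, with probability tending to one, every
pattern occurs among the $x_i$ and among the $y_i$. Assume that this happens.

For $v\ne0$, write $v^\top T(z)=\beta+\sum_{j\le d}v_j(z_j^4-1)$, where
$\beta,v_1,\dots,v_d$ are not all zero. If $\beta\ge0$, a point $y_i$ whose
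pattern agrees with the signs of the nonzero $v_j$ has $v^\top T(y_i)>0$. If
$\beta<0$, a point $x_i$ with the opposite signs has $v^\top T(x_i)<0$. Hence
\[
g(v)=\max_i\max\{-v^\top T(x_i),\;v^\top T(y_i)\}
\]
is positive for $v\ne0$. It is also continuous and positively homogeneous, so
$g(v)\ge\epsilon\|v\|$ for some $\epsilon>0$. Since
$\log(1+e^u)\ge\max(u,0)$, we obtain $2nL^n(\theta)\ge\epsilon\|\theta\|-K$,
where $K$ is the largest value of $|\log q|$ on the samples. The continuous
function $L^n$ therefore attains its minimum. Positivity of $g$ also shows that
the vectors $T(x_i),T(y_i)$ span $\R^{d+1}$. Thus $L^n$ is strictly convex, and
the minimizer is unique.
\end{proof}

\end{document}
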